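\documentclass[english,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand\R{\mathbb{R}}
\newcommand\PP{\mathcal{P}}
\newcommand\DD{\mathcal{D}}
\newcommand\EE{\mathcal{E}}
\newcommand\MM{\mathcal{M}}
\newcommand\CC{\mathcal{C}}
\newcommand\NN{\mathcal{N}}
\newcommand\BB{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}

\begin{document}

\title[Recovery by generalized Wasserstein barycenters]{Exact and stable recovery of measures on unknown submanifolds by generalized Wasserstein barycenters}
\author{Claude}
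\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask when the generalized Wasserstein barycenter of finitely many projections of a probability measure gives this measure back. For measures carried by a compact piece of a smooth $k$-dimensional submanifold of $\R^d$, we show that finitely many projections of rank $k$ are enough, although the barycenter problem ranges over all probability measures and does not involve the submanifold. The rank cannot be lowered. For any $\alpha<1/2$, the projections can be chosen so that an error $\delta$ on the data produces an error $O(\delta^\alpha)$ in the distance $W_1$, and the threshold $1/2$ is sharp. If the submanifold contains no piece of a convex quadric, then every sufficiently dense family of projections works, it works for all nearby submanifolds as well, and the exponent $1/2$ is reached when $k\ge2$.
\end{abstract}

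\maketitle

\section{Introduction}

Reconstructing a distribution of mass from a few of its projections is the basic problem of tomography. Delon, Gozlan and Saint-Dizier~\cite{DGS} proposed to solve it with an extension of the Wasserstein barycenters of Agueh and Carlier~\cite{AC}. Given linear maps $P_1,\dots,P_p$ defined on $\R^d$, observed probability measures $\nu_1,\dots,\nu_p$ and positive weights $\lambda_i$, their generalized barycenters are the solutions of
\begin{equation}
\inf_{\gamma\in\PP_2(\R^d)}\mathcal F(\gamma),\qquad \mathcal F(\gamma)=\sum_{i=1}^p\lambda_iW_2^2(\nu_i,P_i\#\gamma).\tag{GWB}\label{GWB}
\end{equation}
This convex problem always has solutions, and often infinitely many. For reconstruction, the main question is therefore the following. If each $\nu_i$ is equal or close to $P_i\#\gamma$, are the solutions equal or close to $\gamma$?

For finitely supported $\gamma$ and exact data, a positive answer follows from theorems of R\'enyi~\cite{Renyi} and Heppes~\cite{Heppes}, as noted in~\cite{DGS}. A quantitative Heppes theorem is given in~\cite{FMR}. Tanguy, Flamary and Delon~\cite{TFD} found how many random projections are needed for a fixed discrete measure, and pointed out that their analysis leaves aside the intrinsic dimension of the data. At the other extreme, finitely many non-injective maps never determine a measure with a continuous density.

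Between these two cases lie the measures carried by a curve, a surface or, more generally, a submanifold $M$ of dimension $k$. Maps of rank larger than $k$ send $M$ to thin sets, and one can try to locate $M$ by intersecting their preimages; see Tachella, Chen and Davies~\cite{TCD} for results of this kind. Maps of rank smaller than $k$ are not enough (see Section~\ref{sec:opt}). The critical rank $k$ is the one met in radiography, where a surface in space is seen through planar images. Each image then fills a region, in which the sheets of $M$ are superposed, and the supports of the data do not locate $M$.

The closest results that we know at this rank concern Heisenberg uniqueness pairs. Jaming and Kellay~\cite{JK} treat two projections of several planar curves. Gr\"ochenig and Jaming~\cite{GJ} prove that two generic projections onto hyperplanes separate the measures carried by a given quadric. These are injectivity results for a linear problem, in which the support is known. In~\eqref{GWB}, the support has to be found, and mass may be put anywhere.

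We show that~\eqref{GWB} does find the support, and we identify the exponent of stability. In the whole paper, $1\le k<d$, the word smooth means $C^\infty$, and $M$ is a smooth embedded $k$-dimensional submanifold of $\R^d$, not necessarily closed or connected. A \emph{quadric piece} of $M$ is a nonempty open subset of $M$ that lies in an ellipsoid, an elliptic paraboloid or a two-sheeted hyperboloid of some $(k+1)$-dimensional affine subspace. For $k=1$, this is an arc of a nondegenerate conic.

\begin{theorem}\label{thm:main}
Let $K\subset M$ be compact and let $0<\alpha<1/2$. There exist surjective linear maps $P_1,\dots,P_p:\R^d\to\R^k$ and a constant $C$ such that
\begin{equation}\label{eq:main}
W_1(\gamma,\gamma')\le C(\delta^\alpha+\delta),\qquad \delta=\max_{1\le i\le p}W_1(P_i\#\gamma,P_i\#\gamma'),
\end{equation}
for every $\gamma\in\PP(K)$ and every $\gamma'\in\PP_1(\R^d)$. If $M$ has no quadric piece, the following also holds.
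\begin{enumerate}
\item When $k\ge2$, one can take $\alpha=1/2$.
\item There are $\varepsilon>0$ and $N\ge1$ such that one can take any finite family $(P_i)$ whose kernels are $\varepsilon$-dense in the Grassmannian of $(d-k)$-planes. For such a family, \eqref{eq:main} holds with a single constant for all $\gamma\in\PP(\Theta(K))$ and all smooth diffeomorphisms $\Theta$ of $\R^d$ with $\|\Theta-\mathrm{Id}\|_{C^N}\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{coro}\label{cor:gwb}
For these maps and any positive weights, there is a constant $C$ such that, for all $\nu_1,\dots,\nu_p\in\PP_2(\R^k)$, every solution $\gamma^*$ of~\eqref{GWB} satisfies
\[
W_1(\gamma,\gamma^*)\le C\big(\mathcal F(\gamma)^{\alpha/2}+\mathcal F(\gamma)^{1/2}\big),\qquad\forall\gamma\in\PP(K).
\]
In particular, each $\gamma\in\PP(K)$ is the only generalized barycenter of its projections.
\end{coro}

No regularity is required of $\gamma$. By item (2), the maps need not be adapted to $M$. If $P_1,P_2,\dots$ are independent standard Gaussian matrices then, almost surely, for every $M$ without quadric piece and every compact $K\subset M$, some initial segment of the sequence recovers all the measures on $K$.

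The proof peels $K$ from the outside. The difficulty lies at the convex caps, where nearly tangent planes meet $M$ twice and the two contributions may cancel. Exchanging the two intersection points defines a family of local involutions. We prove that either these involutions generate a contraction, or the cap is a quadric. Cancellation is ruled out by the contraction in the first case and by Diophantine approximation in the second.

Several ingredients are borrowed. Chord involutions go back at least to John~\cite{John}, and they are central in~\cite{JK,GJ}. Their resonances on ellipses are familiar from Hammer's X-ray problem~\cite{GM}. Peeling is a standard method for support theorems~\cite{Strichartz}. We use the contraction through an inequality of Lasota--Yorke type~\cite{LY}, and we combine several Diophantine translations in the spirit of Moser~\cite{Moser}. Finally, locating a positive measure with a nonnegative test function that vanishes on its support is the usual approach for finite supports~\cite{dCG}.

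The paper is organized as follows. Section~\ref{sec:reminder} fixes the notation. In Section~\ref{sec:recovery}, we derive Theorem~\ref{thm:main} from two estimates for distributions carried by $K$, and we show that ridge functions can interpolate both values and gradients on $K$. Section~\ref{sec:local} reduces these estimates to the study of a cap. Non-quadric caps are treated in Section~\ref{sec:nonquadric}, and quadric caps in Section~\ref{sec:quadric}. Section~\ref{sec:opt} discusses optimality.

\section{A short reminder on ridge functions and dual norms}\label{sec:reminder}

For an integer $t\ge0$, we write $\|f\|_t=\sum_{j\le t}\sup|D^jf|$, where derivatives are measured in the operator norm of multilinear maps. For a compactly supported distribution $u$, we set
\[
\|u\|_{-t}=\sup\{u(f): f\text{ smooth},\ \|f\|_t\le1\}.
\]
These norms decrease with $t$, and multiplication by a test function is bounded for each of them. For probability measures in a fixed ball, $\|\gamma-\gamma'\|_{-1}$ is comparable to $W_1(\gamma,\gamma')$. A \emph{cutoff at $x$} is a test function with values in $[0,1]$ that equals $1$ near $x$.

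We denote by $\MM$ the set of signed measures on $K$ of total variation at most $1$. We denote by $\EE$ the space of distributions $\mu_0+\sum_{j=1}^d\partial_j\mu_j$, where the $\mu_j$ are finite signed measures on $K$. It is stable under multiplication by smooth functions.

A \emph{projection} is a linear map $\pi:\R^d\to\R^k$ with orthonormal rows. Any surjective linear map onto $\R^k$ is a projection followed by an automorphism of $\R^k$. A \emph{ridge function} is a function $g\circ\pi$, and $g$ is its \emph{profile}. Every polynomial is a linear combination of powers of linear forms. Consequently, finite sums of ridge functions with profiles in $C_c^\infty(\R^k)$ are dense in $C^t$ on any closed ball (see~\cite{Pinkus}). Given a finite set $\Pi$ of projections, we measure the data by
\[
\DD_t(u)=\max_{\pi\in\Pi}\ \sup\{u(g\circ\pi):\|g\|_t\le1\}.
\]
Note that $\DD_1\le1$ on $\MM$.

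\begin{definition}\label{def:lesssim}
Let $B$ be a quantity that increases with $\Pi$. We write $A\lesssim B$ if there are a finite set $\Pi$ of projections and a constant $C$ such that $A\le CB$ for all the distributions or measures under consideration. When $M$ has no quadric piece, we require in addition that the inequality persist, with the same $C$, when the elements of $\Pi$ are replaced by any smooth maps $\R^d\to\R^k$ close enough to them for the topology of $C^\infty$ convergence on compact sets. We call such maps \emph{perturbations}.
\end{definition}

Finitely many such inequalities can be used together, by taking the union of the sets $\Pi$.

\section{Recovery by generalized Wasserstein barycenters}\label{sec:recovery}

\subsection{Two estimates on the submanifold}
We call \emph{admissible} every $\beta\in(0,1)$, and also $\beta=1$ when $k\ge2$ and $M$ has no quadric piece. The next result is proved in Sections~\ref{sec:local} to~\ref{sec:quadric}.

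\begin{theorem}\label{thm:est}
Let $K\subset M$ be compact. For every $r\ge1$, there is $t$ such that
\begin{equation}\label{eq:A}
\|u\|_{-t}\lesssim\DD_r(u),\qquad u\in\EE.
\end{equation}
For every admissible $\beta$,
\begin{equation}\label{eq:B}
\|\mu\|_{-1}\lesssim\DD_1(\mu)^\beta,\qquad\mu\in\MM.
\end{equation}
\end{theorem}

The space $\EE$ contains derivatives normal to $M$, which describe infinitesimal displacements of mass away from $M$. This is why~\eqref{eq:A} can locate the support. Estimate~\eqref{eq:B} then gives the exponent.

\subsection{Proof of the recovery theorem}

\begin{proposition}\label{prop:ball}
Let $B$ be a closed ball whose interior contains $K$, and let $\beta$ be admissible. With $\delta=\max_{\pi\in\Pi}W_1(\pi\#\gamma,\pi\#\gamma')$, we have
\[
W_1(\gamma,\gamma')\lesssim\delta^{\beta/2},\qquad\gamma\in\PP(K),\ \gamma'\in\PP(B).
\]
\end{proposition}

\proof
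Let $K'\subset B$ be a compact neighborhood of $K$ in $M$. We use Theorem~\ref{thm:est} for $K'$. Let $x\mapsto\bar x$ be a measurable choice of a nearest point in $K'$, and set
\[
E=\int|x-\bar x|^2\,d\gamma'(x),\qquad
u(f)=\int\big(f(\bar x)+\nabla f(\bar x)\cdot(x-\bar x)\big)\,d\gamma'(x)-\int f\,d\gamma.
\]
Then $u$ belongs to the space $\EE$ of $K'$, and Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|u(f)-\int f\,d(\gamma'-\gamma)\Big|\le\tfrac12E\,\sup_B|D^2f|.
\end{equation}
Hence $\DD_2(u)\le\delta+E$, also for small perturbations. By~\eqref{eq:A}, there are $t\ge2$, $C_0$ and $\Pi$ such that $\|u\|_{-t}\le C_0(\delta+E)$.

There is a smooth function $\rho$ that vanishes on $K$ and satisfies $\rho\ge\dist(\cdot,K')^2$ on $B$. Indeed, near a point of $K$, write $M$ as a graph $w=F(y)$ in orthonormal coordinates and take $|w-F(y)|^2$. On $\R^d\setminus K$, take a large constant. Then glue these functions with a partition of unity.

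Put $\iota=1/(2C_0+2)$. After enlarging $\Pi$, we can write $\rho=G+f$ near $B$, where $G$ is a sum of ridge functions with fixed smooth profiles and $\|f\|_t\le\iota$. This also holds for small perturbations. Since $\int G\,d(\gamma'-\gamma)\le C\delta$, \eqref{eq:taylor} yields
\[
E\le\int\rho\,d(\gamma'-\gamma)\le C\delta+\iota\|u\|_{-t}+\iota E\le C'\delta+\tfrac12E.
\]
Thus $E\le2C'\delta$.

Let $\gamma''$ be the image of $\gamma'$ under $x\mapsto\bar x$. Then $W_1(\gamma',\gamma'')\le\sqrt E$. As $\delta$ is bounded, the measure $\mu=(\gamma''-\gamma)/2$ satisfies $\DD_1(\mu)\le C\sqrt\delta$. After a last enlargement of $\Pi$, \eqref{eq:B} gives $W_1(\gamma,\gamma'')\le C\delta^{\beta/2}$.
\endproof

\proof[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:gwb}]
Let $K\subset B(0,R_0-1)$ and $R=2\sqrt d\,R_0$. Take the set $\Pi$ given by Proposition~\ref{prop:ball} for $\beta=2\alpha$ and the ball of radius $R+1$. Add $d$ projections whose first rows are the coordinate forms. For these maps, and for nearby linear ones, $|x|\le2\sqrt d\max_\pi|\pi x|$. Therefore, if $\gamma$ is carried by $B(0,R_0)$,
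\[
\int(|x|-R)_+\,d\gamma'\le2\sqrt d\sum_\pi\int(|\pi x|-R_0)_+\,d(\gamma'-\gamma)\le C\delta.
\]
Projecting $\gamma'$ on $\bar B(0,R)$ thus moves it by at most $C\delta$ for $W_1$. Proposition~\ref{prop:ball} now gives~\eqref{eq:main} and item (1).

A family with sufficiently dense kernels contains, up to automorphisms of $\R^k$, a projection $\pi'$ close to each $\pi\in\Pi$. If $\Theta$ is close to the identity, then $\pi'\circ\Theta$ is a small perturbation of $\pi$. After the same truncation of $\gamma'$, we apply Proposition~\ref{prop:ball} to $\Theta^{-1}\#\gamma$ and $\Theta^{-1}\#\gamma'$ with these perturbations. This proves item (2).

Finally, $\mathcal F(\gamma^*)\le\mathcal F(\gamma)$ implies $W_1(P_i\#\gamma,P_i\#\gamma^*)\le2(\mathcal F(\gamma)/\lambda_i)^{1/2}$, and the corollary follows.
\endproof

\subsection{A dual formulation}
Estimate~\eqref{eq:A} also gives an exact superposition formula.

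\begin{coro}
For every $r\ge1$, there is a finite set $\Pi$ of projections with the following property. For every smooth $f:\R^d\to\R$, there are profiles $g_\pi\in C^r(\R^k)$ such that $\sum_{\pi\in\Pi}g_\pi\circ\pi$ and $f$ have the same value and the same gradient at every point of $K$.
\end{coro}

\proof
Choose $\Pi$, $t$ and $C$ such that $\|u\|_{-t}\le C\DD_{r+1}(u)$ on $\EE$. We may assume that $\|f\|_t\le1$. Consider the convex set of pairs $(G,\nabla G)|_K$, where $G=\sum g_\pi\circ\pi$ and $\sum\|g_\pi\|_{r+1}\le C$. A linear form that is continuous for pointwise convergence is given by some $u\in\EE$, and its supremum on this set is $C\DD_{r+1}(u)\ge u(f)$. By the Hahn--Banach theorem, $(f,\nabla f)|_K$ lies in the pointwise closure of the set. We conclude by applying the Arzel\`a--Ascoli theorem to the profiles.
\endproof

\section{Reduction to a local problem}\label{sec:local}

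When a point of $M$ is taken as the origin, we use linear coordinates $(y,w)\in\R^k\times\R^{d-k}$ with $T_0M=\{w=0\}$, and we parametrize $M$ near $0$ by $\Phi(y)=(y,F(y))$.

\subsection{Transversal points and caps}

\begin{lemma}\label{lem:extreme}
Every nonempty closed set $Z\subset K$ contains a point, which we take as the origin, where one of the following holds.
\begin{itemize}
\item[(T)] Some projection $\pi_0$ is injective on $T_0M$ and satisfies $Z\cap\Ker\pi_0=\{0\}$.
\item[(C)] Some linear form $\ell$ is negative on $Z\setminus\{0\}$, and $h=\ell\circ\Phi$ has a nondegenerate local maximum at $0$.
\end{itemize}
\end{lemma}

\proof
Take a point of $Z$ at maximal distance from a fixed point outside $Z$. Then $Z$ lies in a ball that has $0$ on its boundary, so some nonzero linear form satisfies $\ell(z)\le-|z|^2$ on $Z$. If $\ell$ does not vanish on $T_0M$, then $\Ker\ell$ contains a complement of $T_0M$, and (T) holds.

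Assume now that $\ell$ vanishes on $T_0M$ and that (T) fails. In orthonormal coordinates, for $|v|=1$ and $a\ne0$, the subspace $\{y\in\R v,\ \ell=a\,y\cdot v\}$ is a complement of $T_0M$. It therefore contains some $z\in Z\setminus\{0\}$, and $|z|^2\le|\ell(z)|\le|a||z|$. For small $a$, we get $z=\Phi(\tau v)$ with $0<|\tau|\le|a|$ and $h(\tau v)\le-\tau^2$. Letting $a\to0$ gives $D^2h(0)(v,v)\le-2$.
\endproof

In case (T), we set $\CC=\{\pi_0\}$. In case (C), we change the coordinates $y$ linearly so that $D^2h(0)=-\mathrm I_k$, and we let $\CC$ be the set of projections whose kernel is one of the spaces
\[
L_v=\{y\in\R v,\ \ell=0\},\qquad|v|=1.
\]
In both cases, $\CC$ is compact and $Z\cap\Ker\pi=\{0\}$ for all $\pi\in\CC$.

A ridge function $g\circ\pi$ is \emph{$\eta$-local} if $\supp g\subset B(0,\eta)$ and $\pi$ is a projection at distance less than $\eta$ from $\CC$, or a small perturbation of one. We define $\DD^\eta_t$ like $\DD_t$, using only $\eta$-local ridge functions.

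\begin{proposition}\label{prop:local}
In the situation of Lemma~\ref{lem:extreme}, there is a neighborhood $V$ of $0$ such that, for every $\eta>0$, some cutoff $\chi$ at $0$ has the two following properties.
\begin{itemize}
\item[(a)] For every $r\ge1$, there is $t$ such that, for every $N$,
\[
\|\chi u\|_{-t}\lesssim\DD^\eta_r(u)+\|u\|_{-N},\qquad u\in\EE,\ \supp u\subset V.
\]
\item[(b)] For every admissible $\beta$ and every $N$,
\[
\|\chi\mu\|_{-1}\lesssim\DD^\eta_1(\mu)^\beta+\|\mu\|_{-N},\qquad\mu\in\MM,\ \supp\mu\subset V.
\]
\end{itemize}
\end{proposition}

It is enough to find one cutoff for (a) and one for (b), since their product then serves for both.

\subsection{From local to global estimates}

\proof[Proof of Theorem~\ref{thm:est}, given Proposition~\ref{prop:local}]
We begin with an observation, valid in the situation of Lemma~\ref{lem:extreme}. Let $\zeta$ be a cutoff at $0$ supported in $V$. The compact set $Z'=Z\cap\supp(1-\zeta)$ does not meet the kernel of any $\pi\in\CC$. For small $\eta$, all $\eta$-local ridge functions therefore vanish on a fixed neighborhood of $Z'$. Hence there is a test function $\zeta'$, vanishing near $Z$, such that $(1-\zeta)\,g\circ\pi=\zeta'\,g\circ\pi$ near $K$ for all of them. It follows that
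\begin{equation}\label{eq:loc}
\DD_t^\eta(\zeta u)\le\DD_t(u)+C_t\|\zeta'u\|_{-t},\qquad u\in\EE.
\end{equation}

Fix $r$. Call $x\in K$ good if there are a cutoff $\chi$ at $x$ and an integer $t$ such that, for every $N$,
\begin{equation}\label{eq:good}
\|\chi u\|_{-t}\lesssim\DD_r(u)+\|u\|_{-N},\qquad u\in\EE.
\end{equation}
The set $Z$ of the other points of $K$ is closed. By a partition of unity, \eqref{eq:good} holds for some $t$ whenever $\chi$ is a test function vanishing near $Z$.

Suppose that $Z\neq\emptyset$, and apply Lemma~\ref{lem:extreme}. Then~\eqref{eq:good} holds for $\zeta'$ with some $t_1\ge r$. Apply Proposition~\ref{prop:local}(a) to $\zeta u$, with $t_1$ in place of $r$, and use~\eqref{eq:loc}. We find that $0$ is good, with the cutoff $\chi\zeta$, which is a contradiction. So $Z$ is empty and, for some $t$, $C_0$ and $\Pi$,
\[
\|u\|_{-t}\le C_0\big(\DD_r(u)+\|u\|_{-t-1}\big).
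\]
We now use the Arzel\`a--Ascoli theorem and the density of ridge sums. There are finitely many ridge sums $G_j$ such that any $f$ with $\|f\|_{t+1}\le1$ can be written near $K$ as $G_j+f'$, with $\|f'\|_t\le1/(4C_0)$. After adding their projections to $\Pi$, we obtain
\[
\|u\|_{-t-1}\le C\DD_r(u)+\frac1{2C_0}\|u\|_{-t},
\]
also for small perturbations. This proves~\eqref{eq:A}.

For~\eqref{eq:B}, call $x$ good if some cutoff $\chi$ at $x$ satisfies $\|\chi\mu\|_{-1}\lesssim\DD_1(\mu)^\beta$ for every admissible $\beta$. Suppose that the closed set $Z$ of the other points is not empty, and apply Lemma~\ref{lem:extreme} again. By~\eqref{eq:A}, we have $\|\zeta\mu\|_{-N}\lesssim\DD_1(\mu)$ for some $N$. Proposition~\ref{prop:local}(b) and~\eqref{eq:loc} give
\[
\|\chi\zeta\mu\|_{-1}\lesssim\big(\DD_1(\mu)+\DD_1(\mu)^\beta\big)^\beta+\DD_1(\mu)\le3\,\DD_1(\mu)^{\beta^2}.
\]
Since $\beta^2$ runs over all admissible exponents, $0$ is good. Hence $Z=\emptyset$, and a partition of unity gives~\eqref{eq:B}.
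\endproof

\subsection{The local estimates at a transversal point}
If $u\in\EE$ is supported near $0$, it can be written as
\[
u(f)=\langle u^0,f\circ\Phi\rangle+\langle u^1,(\nabla_wf)\circ\Phi\rangle,
\]
where $u^0$ is a distribution of order at most one and $u^1$ is an $\R^{d-k}$-valued measure. They are recovered by testing $u$ against $\varphi(y)$ and $\varphi(y)(w-F(y))$.

Let $\pi:\R^d\to\R^k$ be smooth. Where $\pi\circ\Phi$ is a local diffeomorphism, define the linear map $X_\pi(y):\R^{d-k}\to\R^k$ by
\begin{equation}\label{eq:X}
(D_w\pi)\circ\Phi=D(\pi\circ\Phi)\,X_\pi .
\end{equation}
If $\varphi=g\circ\pi\circ\Phi$ is supported in this region, the chain rule gives
\begin{equation}\label{eq:upi}
u(g\circ\pi)=\langle u_\pi,\varphi\rangle,\qquad u_\pi=u^0-\operatorname{div}(X_\pi u^1).
\end{equation}
For linear $\pi$, we have $\Ker\pi=\{(0,w)-D\Phi(y)X_\pi(y)w: w\in\R^{d-k}\}$. So, for fixed $y$, the matrix $X_\pi(y)$ is a standard chart of the Grassmannian, and $\pi\mapsto X_\pi(y)$ is an open map.

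\proof[Proof of Proposition~\ref{prop:local} in case (T)]
Choose a ball $\Omega_1$ centered at $0$ such that $\pi_0\circ\Phi$ is a diffeomorphism near $\bar\Omega_1$, and choose $V$ with $M\cap V\subset\Phi(\Omega_1)$. Given $\eta$, there is a smaller ball $\Omega$ with the following property. For $\pi$ close to $\pi_0$, every $\varphi\in C_c^\infty(\Omega)$ equals $g\circ\pi\circ\Phi$ on $\Omega_1$, where $g\circ\pi$ is $\eta$-local and $\|g\|_r\le C_r\|\varphi\|_r$. This proves (b). By~\eqref{eq:upi}, it also bounds $u_\pi$ by $C\DD_r^\eta(u)$ in $H^{-s}_{\rm loc}(\Omega)$, where $s=r+k$.

Choose $1+k(d-k)$ projections $\pi_i$ close to $\pi_0$ such that the $X_{\pi_i}(0)$ are affinely independent. After shrinking $\Omega$, we can solve the equations~\eqref{eq:upi} for $(u^0,Du^1)$:
\begin{equation}\label{eq:solve}
(u^0,Du^1)=\sum_im_i\,u_{\pi_i}+m\,u^1\quad\text{on }\Omega.
\end{equation}
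The coefficients are smooth, with bounds that are uniform for small perturbations.

For large $j$, the measure $u^1$ is bounded by $C\|u\|_{-N}$ in $H^{-j}_{\rm loc}$. If $j\ge s$, a bound of $u^1$ by $C(\DD_r^\eta(u)+\|u\|_{-N})$ in $H^{-j}_{\rm loc}$ gives the same bound for $Du^1$, by~\eqref{eq:solve}, and hence for $u^1$ in $H^{-j+1}_{\rm loc}$. After finitely many steps, $u^1$ is bounded in this way in $H^{-s}_{\rm loc}(\Omega)$, and so is $u^0$ by~\eqref{eq:solve}. This proves (a) with $t=s+1$.
\endproof

\section{Study of non-quadric caps}\label{sec:nonquadric}

We turn to case (C). We say that the cap is \emph{quadric} if there are $\kappa\in\R$ and linear coordinates $(y,\ell,w')\in\R^k\times\R\times\R^{d-k-1}$ in which $M$ is given near $0$ by
\begin{equation}\label{eq:quadric}
w'=0,\qquad2\ell+|y|^2+\kappa\ell^2=0.
\end{equation}
Here we allow the previous coordinates $y$ and $w$ to be shifted by multiples of $\ell$, which does not change the spaces $L_v$. In this section, the cap is not quadric.

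\subsection{Chord involutions}
If $\Ker\pi=L_v$, then, up to an automorphism of the target, $\pi\circ\Phi$ consists of the component of $y$ orthogonal to $v$ and of $h(y)$. For all nearby projections, the first $k-1$ components of $\pi\circ\Phi$, together with $y\cdot v$, are coordinates near $0$. The last component has a nondegenerate maximum in the last of these variables. The Morse lemma with parameters gives coordinates $(\xi',\xi_k)$ on a fixed ball around $0$, depending smoothly on $\pi$, in which
\begin{equation}\label{eq:fold}
\pi\circ\Phi=(\xi',\,c(\xi')-\xi_k^2).
\end{equation}
By compactness, there are a ball $\Omega_1$ centered at $0$ and an open neighborhood $\NN$ of $\CC$, in the set of projections, such that~\eqref{eq:fold} holds near $\bar\Omega_1$ for all $\pi\in\NN$. We fix $V$ with $M\cap V\subset\Phi(\Omega_1)$.

Given $\eta$, shrink $\NN$ so that it lies within distance $\eta$ of $\CC$. Then choose a ball $\Omega\subset\Omega_1$, centered at $0$, so small that:
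\begin{itemize}
\item $D^2h<0$ and $|\pi\circ\Phi|<\eta/3$ on $\Omega$, for all $\pi\in\NN$;
\item for all $y\ne z$ in $\Omega$, some $\pi\in\NN$ satisfies $\pi\Phi(y)=\pi\Phi(z)$.
\end{itemize}
For the second point, take the kernel $\R(\Phi(y)-\Phi(z))+\{(0,w):\ell(w)=0\}$. It depends continuously on $(y,z)$, and it is close to $L_v$ for $v=(y-z)/|y-z|$.

For $\pi\in\NN$, let $\sigma_\pi$ be the involution $\xi_k\mapsto-\xi_k$, restricted to the points of $\Omega$ that it sends into $\Omega$. It exchanges the points that have the same image under $\pi\circ\Phi$, it fixes exactly the critical points of this map, and it reverses orientation. The map $(\pi,y)\mapsto\sigma_\pi(y)$ is smooth on an open set.

A \emph{word} is a composition of such involutions, which are its \emph{letters}. It is \emph{regular} at $y$ if, in the computation of the image of $y$, no letter fixes the point to which it is applied. Any two points of $\Omega$, equal or not, are joined by a regular word of length two that passes through a third point.

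\begin{lemma}\label{lem:contraction}
There is $\theta\in(0,1)$ such that $\theta\mathrm I_k$ is a limit of differentials $D\phi(0)$, where the $\phi$ are words that fix $0$ and are regular at $0$.
\end{lemma}

\proof
Let $\Gamma$ be the group of differentials at $0$ of all the words that fix $0$. If $\Ker\pi=L_v$, then $\sigma_\pi$ fixes $0$, preserves $h$ and moves points parallel to $v$. Hence $D\sigma_\pi(0)=\mathrm I_k-2vv^T$, and $\Gamma$ contains the orthogonal group.

We claim that some $A\in\Gamma$ has $|\det A|\ne1$. Assume the contrary. Then $j(y)=|\det D\psi(0)|$ does not depend on the word $\psi$ that sends $0$ to $y$. Consider the $k$-vector
\[
\tau(y)=j(y)\,\partial_1\Phi(y)\wedge\dots\wedge\partial_k\Phi(y).
\]
Let $y\ne z$, and let $\pi\in\NN$ vanish on $\Phi(y)-\Phi(z)$. Then $\sigma_\pi(y)=z$ and $\det D\sigma_\pi(y)=-j(z)/j(y)$. Differentiating $\pi\Phi\circ\sigma_\pi=\pi\Phi$ gives $(\Lambda^k\pi)(\tau(y)+\tau(z))=0$. This identity is polynomial in $\pi$, and it is unaffected by automorphisms of the target. So it holds for every linear map $\R^d\to\R^k$ that vanishes on $\Phi(y)-\Phi(z)$. Equivalently,
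\begin{equation}\label{eq:wedge}
(\tau(y)+\tau(z))\wedge(\Phi(y)-\Phi(z))=0,\qquad\forall y,z\in\Omega.
\end{equation}

Take $z=0$ and $y\ne0$. Since $h(y)<0$, we get $\tau(y)\wedge\Phi(y)=-\tau(0)\wedge\Phi(y)\ne0$. The tangent space at $\Phi(y)$ is thus contained in $\R^k\times\R F(y)$, which means that $DF(y)$ takes its values in $\R F(y)$. It follows that $F/h$ is locally constant on $\Omega\setminus\{0\}$. It is in fact constant: this set is connected if $k\ge2$, and for $k=1$ both one-sided limits at $0$ equal $F''(0)/h''(0)$. Hence $\Phi(\Omega)$ spans a space $E$ of dimension $k+1$, on which $(y,\ell)$ are coordinates.

In $E$, we identify $\tau$ with a nonvanishing normal field $n$ along $\Phi(\Omega)$. Then~\eqref{eq:wedge} reads $(n(x)+n(x'))\cdot(x-x')=0$. Taking $x'=0$ gives $n(x)\cdot x=-n(0)\cdot x$. Expanding the general identity, we then obtain
\[
(n(x)-n(0))\cdot x'=(n(x')-n(0))\cdot x.
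\]
Let $x'$ run through a basis of $E$ contained in $\Phi(\Omega)$. We see that $n(x)-n(0)=Sx$ for some linear map $S$. Therefore $2n(0)\cdot x+x\cdot Sx=0$ on $\Phi(\Omega)$. Up to a factor, this equation is $2\ell+Q(y,\ell)=0$, where $Q$ is a quadratic form. We have $Q(y,0)=|y|^2$, because $D^2h(0)=-\mathrm I_k$. Completing the square gives~\eqref{eq:quadric}. This contradiction proves the claim.

Choose $A\in\Gamma$ with $\theta=|\det A|<1$. By the singular value decomposition, $\Gamma$ contains a positive diagonal matrix of determinant $\theta$. It also contains the $k$ matrices obtained by permuting its entries cyclically, and their product is $\theta\mathrm I_k$.

Take a word that fixes $0$ and has this differential. At a given point, $\pi\circ\Phi$ is noncritical for a dense set of $\pi$. We can thus modify the letters slightly, one after the other, so that the word becomes regular at $0$. It now sends $0$ to a nearby point $y$. Fix $z\in\Omega\setminus\{0\}$ and append the two letters $y\mapsto z\mapsto0$. As $y\to0$, the differential of their composition tends to the identity, and the lemma follows.
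\endproof

We will use the involutions in the following way. Suppose that $\sigma_\pi(y)\ne y$. Then $\pi\circ\Phi$ takes the value $\pi\Phi(y)$ exactly twice on $\bar\Omega_1$, both times at noncritical points. So, for $\varphi$ supported close enough to $y$, there is a profile $g$ supported in $B(0,\eta/2)$ such that
\begin{equation}\label{eq:step}
g\circ\pi\circ\Phi=\varphi+\varphi\circ\sigma_\pi\quad\text{on }\Omega_1.
\end{equation}
It is the composition of $\varphi$ with a local inverse of $\pi\circ\Phi$, so its $C^t$ and H\"older norms are controlled by those of $\varphi$. By the inverse function theorem, all this remains true for small perturbations of $\pi$, linear or not, on a fixed neighborhood of $y$. The involution $\sigma_\pi$ is then replaced by the nearby map that exchanges the two preimages.

\subsection{The estimate for distributions}
Let $U=(u^0,Du^1,u^1)$, a distribution with values in $\R^q$, where $q=1+(k+1)(d-k)$. By~\eqref{eq:upi}, we have $u_\pi=\Lambda_\pi\cdot U$ for a vector field $\Lambda_\pi$ that is smooth away from the critical points of $\pi\circ\Phi$.

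\begin{lemma}\label{lem:span}
Let $y\in\Omega$, and let $\mathcal O$ be a nonempty open set of projections $\pi$ such that $\pi\circ\Phi$ is noncritical at $y$. Then the vectors $\Lambda_\pi(y)$, $\pi\in\mathcal O$, span $\R^q$.
\end{lemma}

\proof
Write $X=X_\pi(y)$. Since $\pi$ is linear, differentiating~\eqref{eq:X} gives $(\partial_jX)w=-X\,D^2F(e_j,Xw)$. Thus, for any vector $(a,H,b)\in\R^q$,
\[
\Lambda_\pi(y)\cdot(a,H,b)=a-\operatorname{Tr}(XH)+\sum_je_j\cdot X\,D^2F(y)(e_j,Xb).
\]
If this vanishes for $X$ in an open set, then its homogeneous parts in $X$ vanish identically. Hence $a=0$ and $H=0$. Taking $X=v\lambda^T$ in the quadratic part gives $(\lambda\cdot b)\,(\lambda\cdot D^2F(y)(v,v))=0$ for all $\lambda\in\R^{d-k}$. For $v\ne0$, we have $D^2F(y)(v,v)\ne0$, because $D^2h(y)<0$. So $b=0$.
\endproof

\proof[Proof of Proposition~\ref{prop:local}(a) for a non-quadric cap]
Let $B$ be a ball centered at $0$ with $2\bar B\subset\Omega$. Let $t\ge r$ and $\DD=\DD_r^\eta(u)$.

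Suppose that $\sigma_\pi(y)\ne y$. By Lemma~\ref{lem:span}, there are $\pi_1,\dots,\pi_q$, as close to $\pi$ as we wish, such that the $\Lambda_{\pi_i}$ form a basis near $y$. An $\R^q$-valued test function supported near $y$ can then be written as $\Psi=\sum_i\varphi_i\Lambda_{\pi_i}$. By~\eqref{eq:upi} and~\eqref{eq:step},
\begin{equation}\label{eq:branch}
\langle U,\Psi\rangle=-\sum_{i=1}^q\langle U,(\varphi_i\circ\sigma_{\pi_i})\Lambda_{\pi_i}\rangle+O(\|\Psi\|_t\DD).
\end{equation}
Each of the new test functions has the form $(A_i\Psi)\circ\sigma_{\pi_i}$, where $A_i$ is a smooth matrix field.

Now let $y\in2\bar B$. By Lemma~\ref{lem:contraction}, there is a word $\psi$, regular at $0$, with $\psi(0)=y$ and $|D\psi(0)|<1/2$. It is obtained from a high power of a contracting word, followed by two more letters. Apply~\eqref{eq:branch} successively along the letters of $\psi^{-1}$, and to each of the terms produced. At every step, choose the $q$ new letters very close to the original one. All the resulting words are then close to $\psi$.

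We do this for every $y\in2\bar B$ and use a finite partition of unity. This gives an operator
\[
T:C_c^\infty(2B;\R^q)\to C_c^\infty(B;\R^q),\qquad T\Psi=\sum_j(A_j\Psi)\circ\psi_j,
\]
such that
\[
|\langle U,\Psi-T\Psi\rangle|\le C_t\|\Psi\|_t\DD.
\]
Here the sum is finite, the $A_j$ are smooth and compactly supported, and $|D\psi_j|\le1/2$ on the support of $A_j\circ\psi_j$. The operator $T$ does not depend on $t$. By the chain rule,
\[
\|T\Psi\|_t\le A\,2^{-t}\|\Psi\|_t+C_t\|\Psi\|_{t-1},\qquad A=1+\sum_j\sup|A_j|.
\]
Only finitely many projections have been used, and only at noncritical points. So these bounds also hold for small perturbations.

Fix $t$ such that $A2^{-t}\le1/8$. Let $\Sigma$ be the supremum of $\langle U,\Psi\rangle$ over all $\Psi\in C_c^\infty(B;\R^q)$ with $\|\Psi\|_t\le1$. It is finite, since $U$ has order at most one. For such a $\Psi$, let $\Psi_\iota$ be its mollification at a small scale $\iota$. Then $\Psi-\Psi_\iota$ is supported in $2B$, and it satisfies $\|\Psi-\Psi_\iota\|_t\le2$ and $\|\Psi-\Psi_\iota\|_{t-1}\le\iota$. Moreover, $|\langle U,\Psi_\iota\rangle|\le C_{\iota,N}\|u\|_{-N}$. Applying the bounds on $T$ to $\Psi-\Psi_\iota$, we get
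\[
\Sigma\le\big(\tfrac14+C_t\iota\big)\Sigma+2C_t\DD+C_{\iota,N}\|u\|_{-N}.
\]
For small $\iota$, the first term is absorbed. Finally, $\|\chi u\|_{-t-1}\le C\Sigma$ for any cutoff $\chi$ supported in $\{y\in B\}$.
\endproof

\subsection{The estimate for measures}
The previous proof enlarged test functions in order to reduce their high derivatives. Here we go the other way, and split a test function into many small copies.

\proof[Proof of Proposition~\ref{prop:local}(b) for a non-quadric cap]
We view $\mu$ as a measure on $\Omega_1$. We write $\DD=\DD_1^\eta(\mu)$, and $[\,\cdot\,]_\beta$ for the H\"older seminorm. If $g$ is supported in $B(0,\eta/2)$, mollifying it at a scale $\iota<\eta/2$ gives
\[
|\mu(g\circ\pi\circ\Phi)|\le C[g]_\beta(\iota^\beta+\iota^{\beta-1}\DD).
\]
We optimize in $\iota$, and then use~\eqref{eq:step} and a partition of unity. If $\psi$ is a word of length $l$ that is regular on a compact set, and if $f$ is supported in this set, we obtain
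\begin{equation}\label{eq:move}
|\mu(f)-(-1)^l\mu(f\circ\psi^{-1})|\le C[f]_\beta\,\DD^\beta.
\end{equation}

An admissible $\beta$ is smaller than $k$, so we can fix $\epsilon>0$ with $\beta(1+\epsilon)<k(1-\epsilon)$. By Lemma~\ref{lem:contraction}, there are a small ball $B$ centered at $0$ and a word $\phi$, fixing $0$ and regular on $\bar B$, such that
\[
\theta^{1+\epsilon}|y-y'|\le|\phi(y)-\phi(y')|\le\theta^{1-\epsilon}|y-y'|,\qquad\forall y,y'\in\bar B.
\]
Fix $z\in\Omega\setminus\bar B$. The two-letter words $0\mapsto z\mapsto y$, for $y\in\frac12\bar B$, are regular and uniformly bi-Lipschitz on a fixed neighborhood of $0$. Compose them with $\phi^n$, and let $y$ run through a grid whose mesh is a large multiple of $\theta^{n(1-\epsilon)}$. For large $n$, this gives $J\ge c\,\theta^{-nk(1-\epsilon)}$ words $\psi_j$ that are regular on $\bar B$. The sets $\psi_j(\bar B)$ are disjoint and contained in $B$, and each $\psi_j^{-1}$ is $C\theta^{-n(1+\epsilon)}$-Lipschitz on $\psi_j(\bar B)$.

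For $f$ compactly supported in $B$, let $Tf=J^{-1}\sum_j\pm f\circ\psi_j^{-1}$, with the signs of~\eqref{eq:move}. The terms have disjoint supports, so
\[
[Tf]_\beta\le C\,\theta^{n(k(1-\epsilon)-\beta(1+\epsilon))}[f]_\beta.
\]
Fix $n$ such that this factor is at most $1/4$. It remains at most $1/2$ for small perturbations. Let $\Sigma<\infty$ be the supremum of $\mu(f)$ over these functions $f$ with $[f]_\beta\le1$. By~\eqref{eq:move}, $\Sigma\le\frac12\Sigma+C\DD^\beta$. Hence $\Sigma\le2C\DD^\beta$.

The ball $B$ depends on $\beta$, but every point of $\frac12\bar\Omega$ is sent to $0$ by a regular word. A partition of unity and~\eqref{eq:move} thus give $|\mu(f)|\le C[f]_\beta\DD^\beta$ for all $f$ supported in $\frac12\Omega$. This proves (b), with a cutoff that does not depend on $\beta$.
\endproof

\section{Study of quadric caps}\label{sec:quadric}

We now assume~\eqref{eq:quadric}. Since $M$ then has a quadric piece, there are no perturbations to consider.

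\subsection{Slicing the quadric}
Let $\cs$ and $\sn$ be the solutions of $f''+\kappa f=0$ with initial data $(1,0)$ and $(0,1)$. Write $y=(y_1,y')$. Let $\ell_0(y')$ be the value of $\ell$ on $M$ at $y=(0,y')$, and let $m=1+\kappa\ell_0(y')$. The formulas
\[
y_1=m\sn s,\qquad\ell=\ell_0(y')-m\int_0^s\sn
\]
define a chart $(s,y')$ of $M$ near $0$. Indeed, $1+\kappa\ell=m\cs s$, so that $2\ell+|y|^2+\kappa\ell^2$ does not depend on $s$. For small $c$, set
\[
n_c=(\sn c,\cs c),\qquad\mathbf t(s)=(\cs s,-\sn s),\qquad Q_c(y,\ell,w')=\big(n_c\cdot(y_1,\ell),\ y'\big).
\]
We have $\partial_s(y_1,\ell)=m\,\mathbf t(s)$ and $n_c\cdot\mathbf t(s)=-\sn(s-c)$. On $M$, the first component of $Q_c$ is therefore a smooth function of $y'$ minus $m\int_0^{s-c}\sn$. So the involution attached to $Q_c$ is the reflection $s\mapsto2c-s$.

We restrict the chart to a box on which this component decreases strictly with $|s-c|$. We choose $V$ such that $M\cap V$ lies in this box, and in the $k-1$ similar boxes obtained by letting another $y_i$ play the role of $y_1$. As $c\to0$, the kernel of $Q_c$ tends to $L_{e_1}$. Given $\eta$, all the ridge functions below are thus $\eta$-local once the parameter $a>0$ is small enough.

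\begin{lemma}\label{lem:1d}
There is a numerical constant $C$ such that, for every small $a>0$, some finite set $I\subset[-2a,2a]$ has the following property. Let $Y\in C_c^\infty((-a,a)^k;\R^2)$ satisfy $\int Y(s,y')\cdot\mathbf t(s)\,ds=0$ for all $y'$. Then
\[
Y=\sum_{c\in I}e_c\,n_c,
\]
where each $e_c$ is smooth, invariant under $s\mapsto2c-s$, and supported in $[-Ca,Ca]\times[-a,a]^{k-1}$.
\end{lemma}

\proof
All the operations below are fixed continuous linear operations in the variable $s$, and they enlarge supports by at most a numerical multiple of $a$. We therefore omit the parameter $y'$. We allow complex values and take real parts at the end. Let $\BB$ denote the space of sums $\sum e_cn_c$, where $e_c$ is a test function that is even about $c$. Only finitely many values of $c$ will occur.

\emph{Step 1: difference operators.} Let $\tau_a\psi=\psi(\cdot-a)$. For any test function $\psi$, we have $(\psi(-s)+\psi(s-2c))n_c\in\BB$. Combine three such elements according to the relation
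\[
n_c-2\cs(a/2)\,n_{c+a/2}+n_{c+a}=0.
\]
The terms $\psi(-s)$ cancel, and what remains is
\[
(1-\tau_a)(n_c-n_{c+a}\tau_a)\tau_{2c}\psi\in\BB.
\]
We have $n_{c+a}=Rn_c$ for a matrix $R$ that does not depend on $c$, and $R+R^{-1}=2\cs(a)\mathrm I_2$. Since $n_0$ and $n_{a/2}$ are independent, $(1-\tau_a)(1-R\tau_a)\Psi\in\BB$ for every vector test function $\Psi$. Replacing $\Psi$ by $(1-R^{-1}\tau_a)\Psi$, we get
\[
A_1A_2A_3\Psi\in\BB,\qquad A_i=1-e^{a\omega_i}\tau_a,
\]
where $\omega_1=0$ and $\omega_2=-\omega_3$ is a square root of $-\kappa$. In the same way, for $b\in(0,a)$ and $B_j=1-e^{b\omega_j}\tau_b$, we have $B_1B_2B_3\Psi\in\BB$.

\emph{Step 2: a B\'ezout identity.} We identify a convolution operator with its kernel $E$, and write $\hat E(z)=\langle E,e^{-zs}\rangle$. Fix $i$ and $j$. The zeros of $\hat A_i$ are the points $z_n=\omega_i+2\pi\mathrm in/a$, $n\in\mathbb Z$, and
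\[
|\hat B_j(z_n)|\ge|\sin(b\operatorname{Im}(\omega_j-z_n))|.
\]
For small $a$ and $n\ne0$, we have $|\operatorname{Im}(\omega_j-z_n)|\ge1/a$. The set of $b\in(0,a)$ for which this sine is smaller than $n^{-2}$ in absolute value thus has measure $O(n^{-2})$. By the Borel--Cantelli lemma, we can fix $b$ and $c_0>0$ such that $|\hat B_j(z_n)|\ge c_0n^{-2}$ for all $n\ne0$ and all $i,j$.

Choose $\varrho\in C_c^\infty(-a,a)$ with $\sum_l\tau_a^l\varrho=1$, and define the distribution
\[
E=\frac{\varrho(s)}a\sum_{n\ne0}\frac{z_n-\omega_i}{\hat B_j(z_n)}\,e^{z_ns}.
\]
Then $\hat B_j(z_n)\hat E(z_n)=z_n-\omega_i$ for all $n$. So the transform of $H=\partial_s-\omega_i-B_jE$ vanishes at every $z_n$. By Fourier series, this means that $\sum_{l\in\mathbb Z}e^{la\omega_i}\tau_a^lH=0$. The one-sided sum $E'=\sum_{l\ge0}e^{la\omega_i}\tau_a^lH$ is therefore supported in the convex hull of $\supp H$, and $A_iE'=H$. We have obtained
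\[
\partial_s-\omega_i=A_iE'+B_jE.
\]
Multiply the nine identities indexed by $(i,j)$. Each term of the expansion contains either $A_1A_2A_3$ or $B_1B_2B_3$. Hence $\mathsf p(\partial_s)\Psi\in\BB$ for all $\Psi$, where $\mathsf p(z)=\prod_i(z-\omega_i)^3$.

\emph{Step 3: a finite-dimensional correction.} Let $\mathcal W$ be the finite-dimensional space of $\mathbb C^2$-valued solutions of $\mathsf p(-\partial_s)W=0$. It contains $\mathbf t$. A test function on $(-a,a)$ that annihilates $\mathcal W$ has the form $\mathsf p(\partial_s)\Psi$ with $\Psi$ supported in $(-a,a)$, so it belongs to $\BB$.

Suppose that $W\in\mathcal W$ annihilates $e\,n_c$ for all $|c|<a$ and all $e\in C_c^\infty(-a,a)$ that are even about $c$. Then $n_c\cdot(W(c+s)+W(c-s))=0$ for small $s$. Taking $s=0$ shows that $W=f\mathbf t$ for some scalar function $f$. The identity becomes $f(c+s)=f(c-s)$, so $f$ is constant.

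By linear algebra, finitely many of the functions $e\,n_c$ therefore span all the linear forms on $\mathcal W$ that vanish on $\mathbf t$. We subtract from $Y$ a combination of them, with coefficients linear in $Y$, so that the difference annihilates $\mathcal W$. This completes the proof.
\endproof

\subsection{The estimate for distributions}

\proof[Proof of Proposition~\ref{prop:local}(a) for a quadric cap]
Let $f$ be smooth and supported in a sufficiently small closed ball around $0$. We first construct a sum of $\eta$-local ridge functions with the same value and gradient as $f$ on $M\cap V$.

Let $Y$ be the restriction of $(\partial_{y_1}f,\partial_\ell f)$ to $M$. Since $mY\cdot\mathbf t=\partial_s(f|_M)$, Lemma~\ref{lem:1d} applies and gives $Y=\sum e_cn_c$. Whitney's theorem~\cite{Whitney} states that a smooth function that is even in one variable is a smooth function of the square of this variable and of the other variables. Now $\int_0^{s-c}\sn$ is the square of a smooth coordinate that is odd about $c$. So, on the chart, $e_c=\tilde e_c\circ Q_c$ for a smooth function $\tilde e_c$ with small support.

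Let $g_c$ be the primitive of $\tilde e_c$ in the first variable that vanishes near $-\infty$, cut off slightly above the image of the chart. Then $g_c$ has small support, and $(\partial_1g_c)\circ Q_c=e_c$ on the chart. Moreover, $g_c\circ Q_c$ vanishes on the part of the chart where $|s|\ge C'a$.

Let $G=\sum g_c\circ Q_c$. The derivatives of $f-G$ in $y_1$ and $\ell$ vanish on the chart. So $f-G$ is constant in $s$, and hence equal to zero there. Differentiating along $M$, we see that its derivatives in $y'$ vanish as well.

It remains to match $\varphi=\partial f/\partial w'_i$ on $M$, for each $i$. This function is the second component of some field satisfying the hypothesis of Lemma~\ref{lem:1d}, because the first component can be adjusted. So $\varphi=\sum_c\cs(c)\,e_c$ for new functions $e_c$, with associated profiles $g_c$. For a small fixed $\epsilon>0$, add to $G$ the function
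\[
\frac1\epsilon\sum_c\cs(c)\big(g_c\circ(Q_c+(\epsilon w_i',0))-g_c\circ Q_c\big).
\]
It vanishes on $\{w'_i=0\}$, and its derivative in $w_i'$ equals $\varphi$ on the chart. This completes the construction, which uses a fixed finite set of projections.

Consider the pairs formed by such an $f$ and by smooth profiles, supported in $\bar B(0,\eta/2)$, whose ridge sum matches $f$ to first order on $M\cap V$. They form a Fr\'echet space, and we have shown that its projection onto the space of functions $f$ is surjective. By the open mapping theorem, for each $r$ there are $t$ and $C$ such that the profiles can be chosen with $\sum\|g_\pi\|_r\le C\|f\|_t$. Therefore $|u(f)|\le C\|f\|_t\DD_r^\eta(u)$, which proves (a).
\endproof

\subsection{The estimate for measures}

\proof[Proof of Proposition~\ref{prop:local}(b) for a quadric cap]
Let $\DD=\DD_1^\eta(\mu)$. Let $f(s,y')$ be smooth, with $\|f\|_1\le1$, and supported in $\{|s|\le4a,\ |y'|\le a\}$. For $0<b\le a$ and $c=10a$, write
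\[
f(s)-f(s-b)=\big(f(s)+f(2c-s)\big)-\big(f(2c-s)+f(s-b)\big).
\]
The two terms are even about $c$ and $c+b/2$ respectively, and they vanish near these points. They are thus restrictions of ridge functions for $Q_c$ and $Q_{c+b/2}$, with profiles bounded in $C^1$. Once the corresponding projections are in $\Pi$,
\begin{equation}\label{eq:transl}
|\mu(f)-\mu(\tau_bf)|\le C\DD.
\end{equation}

We now choose finitely many steps $b$ that generate all translations quickly. Let $\nu\ge2$ be an integer, and let $\xi\in[1/4,1/3]$ be the positive root of $X^\nu+3X-1$. All the complex roots of this polynomial satisfy $|z|^{\nu-1}\le4$. So the remainder of $X^n$ modulo this polynomial has integer coefficients of size $O(5^{n/(\nu-1)})$.

Let $|x|\le a$. Expand $|x|/a$ greedily in powers of $\xi$; the digits are at most $4$. We find that $x$ lies within $a3^{-n}$ of a sum of $O(5^{n/(\nu-1)})$ terms $\pm a\xi^j$, with $0\le j<\nu$. Order these terms by choosing, whenever possible, a sign opposite to that of the current sum. All the partial sums then stay in $[-3a,3a]$. For $f$ supported in $\{|s|\le a,\ |y'|\le a\}$, \eqref{eq:transl} gives
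\[
|\mu(f)-\mu(\tau_xf)|\le C\|f\|_1\inf_n\big(5^{n/(\nu-1)}\DD+3^{-n}\big)\le C\|f\|_1\DD^\beta,
\]
provided that $\nu$ is large enough in terms of $\beta<1$.

Let $\phi^i_x$ be the flow $s\mapsto s+x$ in the chart where $y_i$ plays the role of $y_1$. We apply the last estimate $k$ times. For $f$ supported close enough to $0$, and for $x\in\R^k$ small enough, it yields
\[
|\mu(f)-\mu(f\circ\phi_x)|\le C\|f\|_1\DD^\beta,\qquad\phi_x=\phi^1_{x_1}\circ\dots\circ\phi^k_{x_k}.
\]
The smallness required here does not depend on $\beta$. The generators of the $k$ flows are independent at $0$, so $x\mapsto\phi_x(z)$ is a local diffeomorphism for $z\in M$ near $0$. Let $\bar f$ be the average of $f\circ\phi_x$ against a smooth probability density in $x$ with small support. A change of variables shows that $\bar f$ is obtained from $f$ by a smooth kernel, so $\|\bar f\|_N\le C_N\|f\|_0$. Therefore
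\[
|\mu(f)|\le C\|f\|_1\big(\DD^\beta+\|\mu\|_{-N}\big).
\]
This proves (b), and completes the proof of Proposition~\ref{prop:local}.
\endproof

\section{Discussion of the optimality}\label{sec:opt}

\noindent\textbf{Fact 1.} The rank cannot be lowered. Suppose that $\gamma$ has a positive continuous density on a nonempty open subset of $M$, and that $P_1,\dots,P_p$ have rank less than $k$. Then infinitely many probability measures have the same projections as $\gamma$.

To see this, we use a classical count of jets (see~\cite{VH}). Work in a chart $\Phi$ of this open set. At each point, the jets of order $m$ of the functions $g\circ P_i\circ\Phi$ span a space of dimension at most $p\binom{m+k-1}{k-1}$. This space is generated by the jets for which $g$ is a monomial of degree at most $m$. For large $m$, its dimension is less than $\binom{m+k}k$. On an open set where the dimension is maximal, there is thus a nonzero differential operator $\mathcal A$, with smooth coefficients, that annihilates all the $g\circ P_i\circ\Phi$. Choose a test function $\varphi$ with $\mathcal A^*\varphi\ne0$. Any small multiple of $\Phi\#(\mathcal A^*\varphi\,dy)$ can be added to $\gamma$ without changing its projections.

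\medskip

\noindent\textbf{Fact 2.} The exponent cannot exceed $1/2$, either in Theorem~\ref{thm:main} or in Corollary~\ref{cor:gwb}. This holds as soon as $K$ contains a neighborhood in $M$ of a point where all the $P_i$ are injective on the tangent space.

Let $n$ be a unit normal vector at this point. Let $\gamma$ be supported very close to the point, with a density that is the square of a test function. Let $\gamma_s$ be the average of the translates of $\gamma$ by $sn$ and $-sn$. Testing against $\dist(\cdot,K)$ gives $W_1(\gamma,\gamma_s)\ge cs$ for small $s>0$.

The measure $P_i\#\gamma$ has a density $\psi^2$ with $\psi\in C_c^\infty(\R^k)$. Put $v=P_in$ and $\psi_\pm=\psi(\cdot\mp sv)$. The curve $s\mapsto P_i\#\gamma_s$ has density $\frac12(\psi_+^2+\psi_-^2)$ and flux $\frac v2(\psi_+^2-\psi_-^2)$. Its squared speed for $W_2$ is thus at most
\[
\frac{|v|^2}2\int\frac{(\psi_+^2-\psi_-^2)^2}{\psi_+^2+\psi_-^2}\le|v|^2\int(\psi_+-\psi_-)^2\le Cs^2.
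\]
Hence $W_2(P_i\#\gamma,P_i\#\gamma_s)\le Cs^2$. For the data $\nu_i=P_i\#\gamma_s$, the measure $\gamma_s$ solves~\eqref{GWB}, and $\mathcal F(\gamma)\le Cs^4$.

\medskip

\noindent\textbf{Fact 3.} Quadric pieces are a true exception in item (2) of Theorem~\ref{thm:main}.

Take the unit circle, parametrized by the angle $s$, and project it on the $p$ lines of angles $j\pi/p$. The function $\sin(ps)$ is odd under each reflection $s\mapsto2j\pi/p-s$. So the uniform measure and the measure of relative density $1+\sin(ps)$ have the same $p$ projections, however large $p$ is.

\medskip

Some questions remain open. Our compactness argument gives no explicit bound on the number of projections. This number, or at least the choice of the projections, must depend on $K$, since any finite family fails to separate some pair of finitely supported measures. We also do not treat submanifolds that cross each other, or the endpoint $\alpha=1/2$ for curves and for quadrics.

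\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43:904--924, 2011.

\bibitem{dCG} Y.~de Castro and F.~Gamboa. Exact reconstruction using Beurling minimal extrapolation. \emph{J. Math. Anal. Appl.}, 395:336--354, 2012.

\bibitem{DGS} J.~Delon, N.~Gozlan, and A.~Saint-Dizier. Generalized Wasserstein barycenters between probability measures living on different subspaces. arXiv:2105.09755, 2021.

\bibitem{FMR} R.~Fraiman, L.~Moreno, and T.~Ransford. A quantitative Heppes theorem and multivariate Bernoulli distributions. arXiv:2201.07628, 2022.

\bibitem{GM} R.~J. Gardner and P.~McMullen. On Hammer's X-ray problem. \emph{J. London Math. Soc. (2)}, 21:171--175, 1980.

\bibitem{GJ} K.~Gr\"ochenig and P.~Jaming. The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs. arXiv:1608.06738, 2016.

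\bibitem{Heppes} A.~Heppes. On the determination of probability distributions of more dimensions by their projections. \emph{Acta Math. Acad. Sci. Hungar.}, 7:403--410, 1956.

\bibitem{JK} P.~Jaming and K.~Kellay. A dynamical system approach to Heisenberg uniqueness pairs. arXiv:1312.6236, 2013.

\bibitem{John} F.~John. The Dirichlet problem for a hyperbolic equation. \emph{Amer. J. Math.}, 63:141--154, 1941.

\bibitem{LY} A.~Lasota and J.~A. Yorke. On the existence of invariant measures for piecewise monotonic transformations. \emph{Trans. Amer. Math. Soc.}, 186:481--488, 1973.

\bibitem{Moser} J.~Moser. On commuting circle mappings and simultaneous Diophantine approximations. \emph{Math. Z.}, 205:105--121, 1990.

\bibitem{Pinkus} A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem{Renyi} A.~R\'enyi. On projections of probability distributions. \emph{Acta Math. Acad. Sci. Hungar.}, 3:131--142, 1952.

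\bibitem{Strichartz} R.~S. Strichartz. Radon inversion: variations on a theme. \emph{Amer. Math. Monthly}, 89:377--384, 1982.

\bibitem{TCD} J.~Tachella, D.~Chen, and M.~Davies. Sensing theorems for unsupervised learning in linear inverse problems. \emph{J. Mach. Learn. Res.}, 24(39):1--45, 2023.

\bibitem{TFD} E.~Tanguy, R.~Flamary, and J.~Delon. Reconstructing discrete measures from projections. Consequences on the empirical sliced Wasserstein distance. arXiv:2304.12029, 2023.

\bibitem{VH} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys}, 22:77--125, 1967.

\bibitem{Whitney} H.~Whitney. Differentiable even functions. \emph{Duke Math. J.}, 10:159--160, 1943.

\end{thebibliography}

\end{document}
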